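# The Limits of Honest Inference on Many Coefficients under a Fixed Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the hypothesis that $m$ coefficients vanish in an $s$-sparse linear model with $n$ observations and $p$ regressors, when size must be controlled given the design. Let
$$\psi=\min\{s,\ \sqrt m+s^2/n+s^{3/2}\sqrt m/n\}.$$
Take any design with normalized columns and $p\gg n+m$, and let $s\le nm^{-1/4}$. For most groups $G$ of size $m$, no honest test detects all alternatives with $n\|\beta_G\|_2^2\ge\psi$, up to logarithmic factors. Hence, for $m\le n$ and most groups, no such design supports the chi-square rate $\sqrt m$ beyond the sparsity $\min\{n^{1/2}m^{1/4},n^{2/3}\}$, again up to logarithms. On a class of regular designs with $p\ge n^2$, we show that $\psi$ is the minimax rate up to logarithms, for all $m\le n$ and most groups. It is attained by a recentered desparsified LASSO statistic, under heteroskedastic errors with bounded variances only. The class contains typical designs with independent, non-identically distributed, marginally sub-Weibull rows, provided that $p$ is polynomial in $n$, $s$ is below $n$ by a logarithmic factor, and the precision matrix is well conditioned with bounded row sparsity.

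## 1 Introduction

Our setting is the regression
$$Y=\mathbf X\beta+\varepsilon,\qquad \|\beta\|_0\le s, \tag{1.1}$$
where $\mathbf X\in\mathbb R^{n\times p}$ is fixed and $1\le s\le n$. The errors are independent with mean zero. Their variances are at most a constant $\bar c\ge1$, and their laws are otherwise unknown. For a group $G\subseteq[p]$ with $|G|=m$, we test
$$H_0:\beta_G=0\qquad\text{vs.}\qquad H_1(\rho):n\|\beta_G\|_2^2\ge\rho. \tag{1.2}$$
The sparsity bound applies to the whole of $\beta$ under both hypotheses.

Fix $\alpha\in(0,1/2)$. A test is *honest* if it rejects with probability at most $\alpha$ for every null coefficient vector and every error law. The *minimax separation* $\rho^*(\mathbf X,G,s)$ is the infimum of those $\rho$ for which some honest test has power at least $1-\alpha$ throughout $H_1(\rho)$. With orthogonal regressors and standard normal errors, the chi-square test succeeds at $\rho\asymp\sqrt m$. We ask how large $s$ can be before this rate is lost when $p\gg n$. The answer is governed by
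$$\psi=\psi(n,m,s):=\min\{s,\psi_0\},\qquad \psi_0:=\sqrt m+\frac{s^2}{n}+\frac{s^{3/2}\sqrt m}{n}. \tag{1.3}$$

### 1.1 Contribution to the Literature

Lim, Min, Tan and Wei (2026), henceforth LMTW, construct a heteroskedasticity-robust test of many linear restrictions, of which (1.2) is a leading case. Their Theorem 4.1 gives asymptotically exact size for a fixed design under high-level conditions. They verify those conditions for random designs, assuming among other things that $ms^2\log^2(np)=o(n)$ and $m^2\log(np)=o(n)$. For well-conditioned designs, their Lemma F.1 gives consistency when $n\|\beta_G\|_2^2/m\to\infty$.

We determine how far a fixed-design theorem of this kind can be improved, by any test and on any design. Ignoring logarithms, there are two conclusions for $m\le n$.

1. No design with normalized columns and $p\gg n$ supports the rate $\sqrt m$ for most groups once $s$ exceeds
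$$s^\dagger:=\min\{n^{1/2}m^{1/4},\ n^{2/3}\}.$$
2. On regular designs with $p\ge n^2$ (Assumption 1), $\rho^*$ is of order $\psi$ for most groups. In particular, the rate $\sqrt m$ is attained up to $s^\dagger$.

The sparsity that LMTW allow, roughly $\sqrt{n/m}$, decreases with the number of restrictions. The true limit increases with it until $m=n^{2/3}$, and then stays at $n^{2/3}$.

Our test builds on the desparsified LASSO of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Sufficient conditions for inference on large groups are given by Mitra and Zhang (2016), Guo et al. (2021) and Yang, Guo and Zhu (2022). Lower bounds for the global null, which has no nuisance coefficients, are due to Ingster, Tsybakov and Verzelen (2010) and Verzelen (2012). For a single linear functional, Cai and Guo (2017), Javanmard and Montanari (2018) and Xie and Huang (2026) obtain the term $s^2/n$. They assume Gaussian rows and vary the unknown covariance, so their arguments do not apply to a given matrix $\mathbf X$. To our knowledge, neither the rate (1.3) nor a lower bound of this type for arbitrary designs has been published.

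Two results from other models are close to our lower bound. Cai and Jin (2010) and Kotekal and Gao (2024) show that sparse mean shifts can hide a change of location or scale in a Gaussian sequence. Lemma A.2 carries the location idea to arbitrary dictionaries, using moment matching in the manner of Lepski, Nemirovski and Spokoiny (1999). Canonne et al. (2023) prove a lower bound for testing an $m$-dimensional Gaussian mean under Huber contamination. At contamination level $s/n$, it has the same form as the last term of $\psi_0$. Their adversary may replace whole vector observations, whereas ours may only add $s$ columns of a prescribed matrix. Theorem 3.1, our main technical result, shows how to work within that constraint.

**Table 1: Comparison with Related Results** (logarithms omitted)

| Result | Design | Range | Size of $n\lVert\beta_G\rVert_2^2$ |
|---|---|---|---|
| Cai and Guo (2017) | Gaussian rows, unknown covariance | $m=1$ | $1+s^2/n$ is necessary and sufficient |
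| LMTW | Fixed, or marginally sub-Weibull rows | $ms^2\ll n$, $m^2\ll n$ | $m$ is sufficient |
| Theorem 4.1(a) | Any normalized design, $p\gg n+m$, most groups | $s\le nm^{-1/4}$ | $\psi$ is necessary |
| Corollary 4.2 | Assumption 1, most groups | $m\le n$ | $\psi$ is necessary and sufficient |

### 1.2 Notation

We rescale by $x:=\mathbf X/\sqrt n$ and $b:=\sqrt n\beta$, so that $Y=xb+\varepsilon$. The columns of $x$ are $x_j$, and $e_j$ is a coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We use $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{\max}$ for the largest absolute entry. For a square matrix, $\|A\|_{(r)}:=\max_{|S|\le r}\|A_{SS}\|$. For a function, $\|\cdot\|_1$ is the $L^1$ norm, and $\partial_v$ is the derivative along $v$. The total variation distance between the laws of two random vectors is $d_{TV}$.

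Throughout, $g\sim\mathcal N(0,I_n)$ has density $\phi$, and $D:=\lceil\log n\rceil$. Constants $C$ depend at most on $\bar c$.

### 1.3 Structure of the paper

Section 2 constructs the test. Section 3 states the approximation result behind the lower bound. Section 4 gives the main theorems, first for fixed and then for random designs. Section 5 concludes. Auxiliary lemmas are in Appendix A and the main proofs are in Appendix B.

## 2 Test Statistic: Motivation and Construction

### 2.1 The General Idea

This subsection is heuristic and ignores logarithms. A desparsified estimator has bias $\Delta=H\delta$. The pilot error $\delta$ has about $s$ entries of order one, and the entries of $H$ are of order $n^{-1/2}$. LMTW bound $\|\Delta_G\|^2$ by $m\|\Delta\|_\infty^2\approx ms^2/n$.

However, the Gram matrix of an $m\times s$ block of $H$ is typically within $(\sqrt{ms}+s)/n$ of its average over groups. The average contribution can be estimated from all $p$ coordinates and subtracted. What remains is $s(\sqrt{ms}+s)/n$, which accounts for the last two terms of $\psi_0$.

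### 2.2 The Statistic and Its Critical Value

Split the rows into two blocks, $(Y^{(1)},x^{(1)})$ and $(Y^{(2)},x^{(2)})$. Let $U$ be a score matrix of the same size as $x^{(2)}$, and put $H:=U^\top x^{(2)}-I_p$. The split, the matrix $U$ and a number $L$ are supplied by Assumption 1 below. On the first block, compute
$$\check b\in\arg\min_v\ \|Y^{(1)}-x^{(1)}v\|^2+2L^2\|v\|_1 .$$
Let $\hat b$ keep the $s$ entries of $\check b$ that are largest in absolute value. Define
$$\tilde b:=\hat b+U^\top(Y^{(2)}-x^{(2)}\hat b),\qquad
\widehat Q:=\|\tilde b_G\|^2-\frac mp\|\tilde b-\hat b\|^2. \tag{2.1}$$
If $\psi_0>s$, we use $\widehat Q:=\|\hat b_G\|^2$ instead. In both cases we reject when
$$\widehat Q>L^{14}\psi. \tag{2.2}$$

**Remark 2.1.** The subtracted term in (2.1) centers both the bias and the heteroskedastic noise, so no variances are estimated. Comparing a group with all coordinates resembles the restandardization of Efron and Tibshirani (2007). The critical value is conservative and uses $s$. Its purpose is to establish a rate, and we have not optimized the power of $L$.

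## 3 Imitation of Covariances by Sparse Priors

This section shows that two sparse priors, observed through Gaussian noise, can differ by a prescribed covariance and by essentially nothing else. The dictionary is arbitrary.

For a finite measure $\Pi$, let $\mathrm{CP}(\Pi)$ be the compound Poisson law with Lévy measure $\Pi$. For a finite signed measure $\Pi$ on $\mathbb R^n$ and a vector $v$, put
$$\mathcal L_\Pi f:=\int\{f(\cdot-y)-f\}\,\Pi(dy),\qquad
\mathcal R_\theta(v):=\frac{\phi(\cdot-\theta v)+\phi(\cdot+\theta v)}2-\phi-\frac{\theta^2}{2}\partial_v^2\phi .$$

**Theorem 3.1.** *Let $0<k\le n\le M\le n^2$, and let $z\in\mathbb R^{n\times M}$ have columns of norm at most one. Let $f=f'+f''$, where:*

1. *$f'=\frac12\operatorname{tr}(zBz^\top\nabla^2\phi)$ for a symmetric matrix $B$ with $\|B\|_F\le k^{3/2}/M$ and $\|zB\|_F\le k/\sqrt M$.*
2. *Either $f''=0$, or $f''=\sum_j\omega_j\mathcal R_\theta(zc_j)$ is a finite sum with $\sum_j|\omega_j|\le2k$, $\|c_j\|\le1$ and $\|zc_j\|\le1$. In the latter case we require, for some $L\ge1$,*
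$$\|z^\top z\|_{(M^2/k^2)}\le L,\qquad 256D^{14}L^2\theta^4\le k/M. \tag{3.1}$$

*Then there are random vectors $\gamma_0,\gamma_1\in\mathbb R^M$ with $\mathbb E\|\gamma_h\|_0\le CkD^{5/2}$ and the following property. For all finite measures $\Pi_0,\Pi_1$ on $\mathbb R^n$, with $V_h\sim\mathrm{CP}(\Pi_h)$ and all summands independent,*
$$d_{TV}(V_0+z\gamma_0+g,\ V_1+z\gamma_1+g)\le\|\mathcal L_{\Pi_1-\Pi_0}\phi-f\|_1+C/n. \tag{3.2}$$

**Remark 3.1.** Producing $B$ entry by entry would take about $\sum_{l,l'}|B_{ll'}|$ nonzero coefficients, which can be as large as $k^{3/2}$. The theorem uses about $k$. In the proof, each jump in one coordinate carries a small dense companion. The companions largely cancel when added, and only their sum has to be made sparse. This saving of $\sqrt k$ produces the exponent $3/2$ in (1.3).

## 4 Asymptotic Theory

### 4.1 Fixed Design

We begin with the lower bound. It holds even when the errors are known to be standard normal.

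**Theorem 4.1.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ with the following property. Let $n\ge n_\eta$ and $p\ge17n/\eta+2m$. Let $\mathbf X$ be any matrix whose columns have norm at most $\sqrt n$, and let $\varepsilon\sim\mathcal N(0,I_n)$. Suppose that one of the following holds:*

*(a) $s\le nm^{-1/4}$, and $\rho=c_\eta\psi/\log^6n$;*

*(b) $m\le n$, $\|x^\top x\|_{(s)}\le L$ for some $L\ge1$, and $\rho=c_\eta\psi/(L\log^{13}n)$.*

*Then, for at least a fraction $1-\eta$ of the groups of size $m$, every test $\varphi$ satisfies*
$$\inf_{\beta\in H_1(\rho)}\mathbb E_\beta\varphi\ \le\ \sup_{\beta\in H_0}\mathbb E_\beta\varphi+\eta. \tag{4.1}$$

**Corollary 4.1.** *Let $m\le n$, $p/n\to\infty$ and $s\ge s^\dagger\log^5n$. For any sequence of designs with column norms at most $\sqrt n$, we have $\rho^*\ge\sqrt m\log n$ for a fraction $1-o(1)$ of the groups.*

**Remark 4.1.** Some groups must be excluded from Theorem 4.1. If $x_G$ has orthonormal columns that are orthogonal to all others, the chi-square test works for every $s$. The theorem says that no design can protect more than a small fraction of its groups.

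**Remark 4.2.** The bound concerns validity given $\mathbf X$. It therefore limits fixed-design results such as Theorem 4.1 of LMTW, and random-design results that deliver the same guarantee on typical designs. It does not apply to tests that are valid only on average over $\mathbf X$. For $m=1$, such tests can do better when the law of $\mathbf X$ is known (Javanmard and Montanari, 2018).

The upper bound needs conditions on the design.

**Assumption 1.** We have $p\ge n^2$. For some $L\ge\log p$, there are a split of the rows and a matrix $U$ such that:

1. $\|x\|_{\max}$, $\|U\|_{\max}$ and $\|H\|_{\max}$ are at most $L/\sqrt n$, and $\|H\|_{(2s)}\le L\sqrt{s/n}$.
2. $\|x^\top x\|_{(2s)}\le L$, $\|U^\top U\|_{(2s)}\le L$ and $\|U\|^2\le Lp/n$.
3. $\|x^{(1)}v\|^2\ge\|v\|^2/L$ whenever $\|v\|_1\le4\sqrt s\|v\|$.

**Theorem 4.2.** *Suppose Assumption 1 holds and $1\le m\le p$. For all but a fraction $C/L$ of the groups of size $m$, the test (2.2) has size at most $CL^{-1/2}$, and power at least $1-CL^{-1/2}$ throughout $H_1(2L^{14}\psi)$. Both bounds are uniform over independent mean-zero errors with variances at most $\bar c$.*

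**Corollary 4.2.** *Suppose Assumption 1 holds, $m\le n$ and $n\to\infty$. For a fraction $1-o(1)$ of the groups of size $m$,*
$$L^{-15}\psi\le\rho^*(\mathbf X,G,s)\le L^{15}\psi. \tag{4.2}$$

**Remark 4.3.** Suppose that $L$ is polylogarithmic in $n$. The lower bound uses standard normal errors, while the upper bound uses only a variance bound. So unknown heteroskedasticity and heavy tails cost at most logarithms for most groups. Also, for $m\le n$ we have $\psi=O(m)$ if and only if $s=O(\sqrt{nm})$. Thus the separation $m$ guaranteed by LMTW remains attainable up to $s\approx\sqrt{nm}$, rather than $\sqrt{n/m}$, and no further.

### 4.2 Random Design

We now verify Assumption 1 for a subclass of the covariate distributions considered by LMTW. Let $\widetilde X_i$ be the rows of $\mathbf X$, and put $\Sigma:=n^{-1}\sum_i\mathbb E\widetilde X_i\widetilde X_i^\top$ and $\Theta:=\Sigma^{-1}$.

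**Assumption 2.** For constants $\nu\in(0,2]$ and $\kappa\ge2$:

1. The rows are independent, and $\mathbb E\exp(|\mathbf X_{ij}/\kappa|^\nu)\le2$ for all $i,j$.
2. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and each row of $\Theta$ has at most $\kappa$ nonzero entries.
3. $n^2\le p\le n^\kappa$ and $s\le n/(\log n)^{5+2/\nu}$.

**Proposition 4.1.** *Under Assumption 2, with probability approaching one, Assumption 1 holds with $L=(\log n)^{5+2/\nu}$.*

Hence, for $m\le n$, the bounds (4.2) hold conditionally on $\mathbf X$ for most groups. If the columns are also exchangeable, as for a matrix of independent standard normals, then (4.2) holds for any prespecified group with probability approaching one.

## 5 Conclusion

For $m\le n$ and most groups, honest testing at the chi-square rate stops at the sparsity $\min\{n^{1/2}m^{1/4},n^{2/3}\}$, up to logarithms. No normalized design with $p\gg n$ goes further, and regular designs reach this limit.

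We leave several questions open. We have not determined the logarithmic factors, the rates for exceptional groups, or the rates for general restriction matrices. When $s>nm^{-1/4}$, our matching lower bound needs $m\le n$ and a bound on the sparse eigenvalues. Finally, we do not know whether the LMTW statistic, with its own critical value and without sample splitting, remains valid up to $s^\dagger$.

## A Auxiliary Lemmas

### A.1 Compound Poisson Mixtures

Call a quantity *negligible* if it is $O(n^{-a})$ for every $a>0$. Since $D\ge\log n$, any quantity bounded by $n^CC^D/\sqrt{D!}$ is negligible.

Consider operators $\mathcal A=\mathcal L_\Lambda-\partial_v$, where $\Lambda$ is a finite signed measure on $\mathbb R^n$. They commute with one another and with convolutions. If $\Lambda\ge0$, then $e^{\mathcal A}$ is convolution with the law of $v+\mathrm{CP}(\Lambda)$, so it is a contraction on $L^1$. If $\Lambda$ has bounded support, define the *cumulants* of $\mathcal A$ by
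$$T_i:=\int y^{\otimes i}\Lambda(dy)+1\{i=1\}v,\qquad i\ge1 .$$
Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$. Taylor expansion gives $\mathcal A\phi_\sigma=\sum_{i\ge1}(-1)^i\langle T_i,\nabla^i\phi_\sigma\rangle/i!$.

**Lemma A.1.** *(i) If $\mathcal A_0$ and $\mathcal A_1$ have nonnegative measures, then $\|e^{\mathcal A_1}\phi-e^{\mathcal A_0}\phi\|_1\le\|(\mathcal A_1-\mathcal A_0)\phi\|_1$.*

*(ii) For any symmetric tensors $T_i$,*
$$\Big\|\sum_{i\ge1}\frac{(-1)^i}{i!}\langle T_i,\nabla^i\phi_\sigma\rangle\Big\|_1^2\le\sum_{i\ge1}\frac{\|T_i\|_F^2}{\sigma^{2i}\,i!}.$$

**Proof of Lemma A.1:** Put $\mathcal A_t=(1-t)\mathcal A_0+t\mathcal A_1$. The derivative of $e^{\mathcal A_t}\phi$ in $t$ is $e^{\mathcal A_t}(\mathcal A_1-\mathcal A_0)\phi$. Integrating over $[0,1]$ gives (i).

The Hermite polynomials $\langle T_i,\nabla^i\phi_\sigma\rangle/\phi_\sigma$ are orthogonal in $L^2(\phi_\sigma)$, with squared norms $i!\,\sigma^{-2i}\|T_i\|_F^2$. The Cauchy–Schwarz inequality gives (ii). ∎

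By Bernstein's inequality, polynomials of degree at most $D$ satisfy $|q'(0)|\le D\sup_{[-1,1]}|q|$. The Hahn–Banach and Riesz theorems therefore give a signed measure $\mu$ on $[-1,1]$ with
$$|\mu|([-1,1])\le D,\qquad \int t^i\mu(dt)=1\{i=1\}\quad(0\le i\le D). \tag{A.1}$$
Replacing $\mu$ by its odd part preserves (A.1). So we take $\mu$ odd, and then $|\mu|$ is even.

For $w,d\in\mathbb R^M$ with $|d_l|\le w_l$ for all $l$, let $\zeta(w,d)\in\mathbb R^M$ have independent coordinates with laws $\mathrm{CP}(w_l|\mu|+d_l\mu)$. These Lévy measures are nonnegative. Also, $-\zeta(w,d)$ has the law of $\zeta(w,-d)$.

**Lemma A.2.** *We have $\mathbb E\|\zeta(w,d)\|_0\le D\|w\|_1$. If the columns of $z$ have norm at most one, then*
$$d_{TV}\big(z\zeta(w,d)+g,\ zd+z\zeta(w,0)+g\big)\le D\|d\|_1/\sqrt{D!}.$$

**Proof of Lemma A.2:** Coordinate $l$ has at most $Dw_l$ jumps in expectation, which gives the first claim.

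The generators of the two laws differ by $\sum_ld_l(\mathcal L_{\mu_l}+\partial_{z_l})$, where $\mu_l$ is the image of $\mu$ under $t\mapsto tz_l$. By (A.1), the cumulants of $\mathcal L_{\mu_l}+\partial_{z_l}$ vanish up to order $D$, and the others have norm at most $D$. Now apply Lemma A.1 and $\sum_{i>D}1/i!\le1/D!$. ∎

### A.2 Random Matrices

We use three published facts.

**(F1)** Sample $m$ vectors from a finite list. The expectation of a convex function of their sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010).

**(F2)** If $Z_i$ are independent positive semi-definite matrices of order at most $n$ with $\|Z_i\|\le L$, then $\mathbb E\|\sum_iZ_i\|\le(e-1)\|\sum_i\mathbb EZ_i\|+L\log n$ (Tropp, 2015, Theorem 5.1.1).

**(F3)** For fixed $\xi_1,\dots,\xi_q\in\mathbb R^p$ with $q,r\le p$, and independent random signs $\varsigma_i$,
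$$\mathbb E\Big\|\sum_i\varsigma_i\xi_i\xi_i^\top\Big\|_{(r)}\le C\sqrt r\,\log^2p\,\max_i\|\xi_i\|_\infty\Big\|\sum_i\xi_i\xi_i^\top\Big\|_{(r)}^{1/2}$$
(Rudelson and Vershynin, 2008, Section 3; Foucart and Rauhut, 2013, Lemma 12.36).

**Lemma A.3.** *Let $\xi_1,\dots,\xi_q\in\mathbb R^p$ be independent, with $q,r\le p$. Put $v=\|\sum_i\mathbb E\xi_i\xi_i^\top\|_{(r)}$ and $u=r\log^4p\ \mathbb E\max_i\|\xi_i\|_\infty^2$. Then*
$$Z:=\mathbb E\Big\|\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\Big\|_{(r)}\le C(\sqrt{uv}+u).$$

**Proof of Lemma A.3:** Symmetrization, (F3) and the Cauchy–Schwarz inequality give $Z\le C\sqrt{u(Z+v)}$. Solve for $Z$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 3.1

We may assume that $n$ is large. Put $\lambda:=k/M$. We work with signed measures $\Lambda$ on pairs $(u,d)\in\mathbb R^M\times\mathbb R^M$, where $u$ is the sparse part of a jump and $d$ is its dense part. The operator $\mathcal L_\Lambda$ refers to the image of $\Lambda$ under $(u,d)\mapsto z(u+d)$.

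Call a finite signed measure $\Lambda$ *admissible* if it is invariant under $(u,d)\mapsto(-u,-d)$ and
$$\int\|u\|_0\,d|\Lambda|\le CkD^2,\qquad \|d\|_\infty\le\lambda\ \ |\Lambda|\text{-a.e.},\qquad \int\|d\|^2\,d|\Lambda|\le CkD^2\lambda. \tag{B.1}$$
Step 1 proves the theorem from an admissible $\Lambda$ for which $\|\mathcal L_\Lambda\phi-f\|_1$ is negligible. Steps 2 and 3 construct such measures for $f'$ and $f''$, and their sum serves for $f$.

*Step 1: Removing the dense part.* Let $\Lambda=\Lambda^+-\Lambda^-$ be the Jordan decomposition. Draw $(u_0,d_0)\sim\mathrm{CP}(\Lambda^+)$ and $(u_1,d_1)\sim\mathrm{CP}(\Lambda^-)$, and put $Y_h^\circ:=V_h+z(u_h+d_h)+g$. By Lemma A.1(i),
$$d_{TV}(Y_0^\circ,Y_1^\circ)\le\|\mathcal L_{\Pi_1-\Pi_0}\phi-\mathcal L_\Lambda\phi\|_1. \tag{B.2}$$

Put $v_l:=\int d_l^2\,d|\Lambda|$ and $w_l:=\sqrt{6Dv_l}+D\lambda$. By (B.1) and $M\lambda=k$,
$$\|w\|_1\le\Big(6DM\sum_lv_l\Big)^{1/2}+Dk\le CkD^{3/2}.$$
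The $l$th coordinate of $d_h$ is a symmetric compound Poisson variable. Its variance is at most $v_l$ and its jumps are at most $\lambda$ in size. By Bernstein's tail inequality, it exceeds $w_l$ in absolute value with probability at most $2e^{-3D}$. As $M\le n^2$, all coordinates satisfy their bounds with probability at least $1-2/n$.

On that event put $\gamma_h:=u_h+\zeta(w,d_h)$, and otherwise put $\gamma_h:=u_h$. Then
$$\mathbb E\|\gamma_h\|_0\le CkD^2+D\|w\|_1\le CkD^{5/2}.$$
Apply Lemma A.2 conditionally on $(V_h,u_h,d_h)$. It gives
$$d_{TV}\big(V_h+z\gamma_h+g,\ Y_h^\circ+z\zeta(w,0)\big)\le C/n .$$
Because $w$ is deterministic, $\zeta(w,0)$ is independent of $Y_h^\circ$ and has the same law for $h=0,1$. Adding it cannot increase the distance in (B.2). This proves (3.2).

*Step 2: The term $f'$.* For vectors $y,y'$ of norm at most one, consider the image of $\mu\otimes\mu$ under $(t,t')\mapsto ty+t'y'$. By (A.1), its second moment is $yy'^\top+y'y^\top$, and its other moments of order at most $D$ vanish. Its moment of any order $i$ has norm at most $D^22^i$. The measure $\mu\otimes\mu$ is invariant under negation and has total variation at most $D^2$.

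Write $B=B'+B''$, where $B'$ keeps the entries larger than $\lambda^2$ in absolute value. Then
$$\sum_{l,l'}|B'_{ll'}|\le\|B\|_F^2/\lambda^2\le k .$$
Let $B''_l$ be the $l$th column of $B''$, and put $\lambda_l:=\max\{\lambda,\|zB''_l\|\}$. Then
$$\sum_l\lambda_l\le M\lambda+\sqrt M\|zB\|_F+\sum_{l,l'}|B'_{ll'}|\le3k .$$

Let $\Lambda$ be the sum of the following weighted images of $\mu\otimes\mu$:

- for each ordered pair $(l,l')$, with weight $B'_{ll'}/2$, the image under $(u,d)=(te_l+t'e_{l'},\,0)$;
- for each $l$, with weight $\lambda_l/2$, the image under $(u,d)=(te_l,\ t'B''_l/\lambda_l)$.

The absolute weights sum to at most $2k$, and $\|u\|_0\le2$. Moreover, $\|d\|_\infty\le\lambda^2/\lambda=\lambda$ and
$$\int\|d\|^2\,d|\Lambda|\le D^2\sum_l\frac{\|B''_l\|^2}{2\lambda_l}\le\frac{D^2\|B\|_F^2}{2\lambda}\le kD^2\lambda .$$
So $\Lambda$ is admissible. Its image in $\mathbb R^n$ has second moment $zB'z^\top+zB''z^\top=zBz^\top$, and no other nonzero moment of order at most $D$. By Lemma A.1(ii),
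$$\|\mathcal L_\Lambda\phi-f'\|_1\le2kD^2\Big(\sum_{i>D}4^i/i!\Big)^{1/2},$$
which is negligible.

*Step 3: The term $f''$.* Fix $c=c_j$ and put $y=zc$. Write $c=c'+c''$, where $c'$ keeps the entries larger than $\lambda$ in absolute value. Then $\|c'\|_0\le\lambda^{-2}$ and $\|c'\|_1\le\lambda^{-1}$. Put $a:=(2D^{3/2}L^{1/2})^{-1}$.

For $t=(t_+,t_-)\in[0,1]^2$, let $Q_t$ be the law of
$$(u,d)=\Big(a\,\zeta\big((t_++t_-)|c'|,\ (t_+-t_-)c'\big),\ \ a(t_+-t_-)c''\Big),$$
where $|c'|$ is taken entrywise. Under $Q_t$, the density of $z(u+d)+g$ has the form $F(t)=\exp(t_+\mathcal A_++t_-\mathcal A_-)\phi$. The cumulants of $\mathcal A_\pm$ are
$$T_1^\pm=\pm ay,\qquad T_i^\pm=a^i\sum_l\Big(|c'_l|\int\tau^i\,|\mu|(d\tau)\pm c'_l\int\tau^i\,\mu(d\tau)\Big)z_l^{\otimes i}\quad(i\ge2).$$
For each $i$, one of the two integrals vanishes by parity.

Let $\Gamma$ be the Gram matrix of the columns in the support of $c'$. By (3.1), $\|\Gamma\|\le L$. The Gram matrix of the tensors $z_l^{\otimes i}$ is the entrywise $i$th power of $\Gamma$. By Schur's inequality its norm is also at most $L$, since $\Gamma_{ll}\le1$. Hence $\|T_i^\pm\|_F\le a^iD\sqrt L$ for all $i\ge1$.

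Write $[\mathcal A]:=\|\mathcal A\phi_\sigma\|_1$ with $\sigma^2=1/D$. Since $\phi$ is the $D$-fold convolution of $\phi_\sigma$,
$$\|\mathcal A_1\cdots\mathcal A_i\phi\|_1\le[\mathcal A_1]\cdots[\mathcal A_i]\qquad(i\le D). \tag{B.3}$$
Lemma A.1(ii) gives $[\mathcal A_\pm]^2\le D^2L(e^{Da^2}-1)\le1$ and $[a\partial_y]\le1$. Put $\mathcal B:=(\mathcal A_+-\mathcal A_-)/2$. The cumulants of $\mathcal B+a\partial_y$ vanish up to order $D$, so the same lemma gives $[\mathcal B+a\partial_y]\le1/\sqrt{D!}$.

Let $P(t):=\sum_{i<D}(t_+\mathcal A_++t_-\mathcal A_-)^i\phi/i!$. Combining (B.3) with Taylor's formula for the first bound, and with a telescoping sum for the second, we obtain
$$\sup_t\|F(t)-P(t)\|_1\le\frac{2^D}{D!},\qquad \|\mathcal B^i\phi-(-a\partial_y)^i\phi\|_1\le\frac{i}{\sqrt{D!}}\quad(i\le D). \tag{B.4}$$

Let $I$ be the set of even integers in $[4,D)$. On polynomials $q(t_+,t_-)$ of degree less than $D$, define
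$$\Phi(q):=\sum_{i\in I}\frac{(\theta/a)^i}{i!}\Big(\frac{\partial_{t_+}-\partial_{t_-}}2\Big)^iq(0).$$
By Markov's polynomial inequality, each partial derivative multiplies the supremum norm on $[0,1]^2$ by at most $2D^2$. By (3.1), $(2D^2\theta/a)^4\le\lambda\le1$. So $\Phi$ has norm at most $\lambda$, and it is represented by a signed measure $\pi$ on $[0,1]^2$ of total variation at most $\lambda$. We may take $\pi$ symmetric under the exchange of $t_+$ and $t_-$, because $\Phi$ is. Its total mass is $\Phi(1)=0$.

Put $\Lambda_j:=\int Q_t\,\pi(dt)$. Then $\mathcal L_{\Lambda_j}\phi=\int F\,d\pi$, while
$$\int P\,d\pi=\sum_{i\in I}\frac{(\theta/a)^i}{i!}\mathcal B^i\phi .$$
By (B.4), $\mathcal L_{\Lambda_j}\phi$ differs negligibly from $\sum_{i\in I}\theta^i\partial_y^i\phi/i!$. By Lemma A.1(ii), this sum differs negligibly from $\mathcal R_\theta(y)$.

Exchanging $t_+$ and $t_-$ negates $(u,d)$ in law, so $\Lambda_j$ is invariant under negation. Under $Q_t$ we have $\mathbb E\|u\|_0\le2D/\lambda$, $\|d\|_\infty\le\lambda$ and $\|d\|\le1$. Hence
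$$\int\|u\|_0\,d|\Lambda_j|\le2D,\qquad \int\|d\|^2\,d|\Lambda_j|\le\lambda .$$
Since $\sum_j|\omega_j|\le2k$, the measure $\sum_j\omega_j\Lambda_j$ is admissible and represents $f''$ up to a negligible error. ∎

### B.2 Proof of Theorem 4.1

Put $K:=\lceil16/\eta\rceil$, $M:=Kn$ and $k:=s/D^3$. Then $M+2m\le p$, and $M\le n^2$ for large $n$. To prove (4.1) at a given $\rho$, it suffices to find random vectors $b_0,b_1$, independent of $g$, with
$$d_{TV}(xb_0+g,\ xb_1+g)+\mathbb P(b_0\notin H_0)+\mathbb P(b_1\notin H_1(\rho))\le\eta. \tag{B.5}$$
Here both hypotheses are expressed in terms of $b$ and include the sparsity bound. If (4.1) holds at $\rho$, it holds at every smaller value.

*Step 1: Most groups are redundant.* Draw disjoint sets $N,G,G^*\subset[p]$ of sizes $M,m,m$ uniformly at random, and put $z:=x_N$. Call $j\notin N$ *good* if $x_j=zc_j$ for some $c_j$ with $\|c_j\|\le1$. Take $c_j$ to be the solution of least norm.

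We use a leave-one-out leverage argument, as in Cohen et al. (2015). Let $P$ be the orthogonal projection onto the row space of $x_{N\cup\{j\}}$. Then
$$(1-P_{jj})x_j=\sum_{l\in N}P_{lj}x_l,\qquad \sum_{l\in N}P_{lj}^2=P_{jj}(1-P_{jj}).$$
So $j$ is good if $P_{jj}\le1/2$. For $j$ uniform outside $N$, exchangeability gives $\mathbb EP_{jj}\le n/(M+1)\le1/K$. Thus $j$ fails to be good with probability at most $2/K$. Let $G_1$ and $G_0$ be the good elements of $G$ and $G^*$. By Markov's inequality, $|G_1|\ge m/2$ with probability at least $1-4/K$.

For good $j$, consider the vector
$$\Xi_j:=\big(c_jc_j^\top,\ x_jc_j^\top,\ (x_j^{\otimes i}/\sqrt{i!})_{i\ge2}\big)$$
in the direct sum of the corresponding Euclidean spaces. Put $\Xi_j:=0$ for other $j\notin N$. Then $\|\Xi_j\|^2\le3$.

Match $G$ with $G^*$ at random. Given $N$ and the unordered pairs, independent fair coins decide which member of each pair lies in $G$. Hence $\mathbb E\|\sum_G\Xi_j-\sum_{G^*}\Xi_j\|^2\le12m$. Let $\chi_j=1$ on $G_1$ and $\chi_j=-1$ on $G_0$. With probability at least $1-12/K$,
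$$\Big\|\sum_j\chi_jc_jc_j^\top\Big\|_F^2+\Big\|\sum_j\chi_jx_jc_j^\top\Big\|_F^2+\sum_{i\ge2}\frac1{i!}\Big\|\sum_j\chi_jx_j^{\otimes i}\Big\|_F^2\le Km. \tag{B.6}$$
So for at least a fraction $1-16/K\ge1-\eta$ of the groups $G$, there are $N$ and $G^*$ for which $|G_1|\ge m/2$ and (B.6) holds. Fix such a triple. We identify $\mathbb R^M$ with the vectors supported on $N$.

*Step 2: One nonzero coefficient.* Take $j\in G_1$. The pair $b_0=0$, $b_1=\eta e_j$ satisfies (B.5) with $\rho=\eta^2$.

Next put $d:=kc_j/\sqrt M$, so that $\|d\|_1\le k$, and let
$$b_0=\zeta(|d|,d),\qquad b_1=\frac{k}{\sqrt M}e_j+\zeta(|d|,0).$$
By Lemma A.2, the total variation distance in (B.5) is negligible. Each $\zeta$ has $s$ or more nonzero entries with probability at most $Dk/s=D^{-2}$. So (B.5) holds with $\rho=k^2/M$.

If $\min(k,m)<192/\eta$, then $\psi(n,m,k)$ is at most an $\eta$-dependent multiple of $1+k^2/n$. In that case we go directly to Step 4. In Step 3 we assume $\min(k,m)\ge192/\eta$.

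*Step 3: Many small coefficients.* Let $0<\theta\le1$. For $h=0,1$, let $\xi_h\in\mathbb R^p$ be compound Poisson, with each of the jumps $\theta e_j$ and $-\theta e_j$, $j\in G_h$, occurring at rate $k/(2m)$. Then $\mathbb E\|\xi_h\|_0\le k$. The variable $\|\xi_1\|^2$ has mean at least $k\theta^2/2$ and variance at most $k^2\theta^4(1/k+2/m)$. By Chebyshev's inequality,
$$\mathbb P(\|\xi_1\|^2<k\theta^2/4)\le\eta/4. \tag{B.7}$$

Let $\Pi_h$ be the Lévy measure of $V_h:=x\xi_h$. Then $\mathcal L_{\Pi_1-\Pi_0}\phi=f'+f''$ exactly, where $f'$ and $f''$ have the form in Theorem 3.1 with
$$B=\frac{k\theta^2}{m}\sum_j\chi_jc_jc_j^\top,\qquad \omega_j=\frac{k\chi_j}{m}.$$
By (B.6) and Lemma A.1(ii),
$$\max\{\|B\|_F,\ \|zB\|_F,\ \|f'\|_1\}\le k\theta^2\sqrt{K/m},\qquad \|f''\|_1\le k\theta^4\sqrt{K/m}. \tag{B.8}$$

Put $\tau:=K^{-3/2}$. If $k\theta^2\le\tau k^{3/2}\sqrt m/n$, the first bound in (B.8) is at most $k^{3/2}/M\le k/\sqrt M$. Condition 1 of Theorem 3.1 then holds. We apply that theorem with three choices of $\theta$.

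(i) Take $k\theta^2=\tau\min\{k,\sqrt m\}$ and $f=0$. The first term on the right of (3.2) is at most $2\tau\sqrt K=2/K$.

(ii) If $k\le nm^{-1/4}$, take $k\theta^2=\tau\min\{k,\ k^{3/2}\sqrt m/n\}$ and $f=f'$. That term is now
$$\|f''\|_1\le\tau^2\sqrt K\,\frac{k^2\sqrt m}{n^2}\le\frac2K .$$

(iii) If $k>nm^{-1/4}$, we are in case (b), and so $k>n^{3/4}$. Take $k\theta^2=\tau k^{3/2}\sqrt m/(nD^7L)$ and $f=f'+f''$. For large $n$ we have $M^2/k^2\le K^2\sqrt n\le s$. Since $m\le n$ and $K\ge16$, we also have $256D^{14}L^2\theta^4\le256\tau^2k/n\le k/M$. So (3.1) holds, and the first term on the right of (3.2) is zero.

In each case put $b_h:=\xi_h+\gamma_h$. The vector $b_0$ vanishes on $G$, and $b_1$ equals $\xi_1$ on $G$. By Markov's inequality, $\mathbb P(\|b_h\|_0>s)\le CD^{-1/2}$. Together with (B.7) and $2/K\le\eta/8$, this gives (B.5) with $\rho=k\theta^2/4$ for large $n$.

*Step 4: Collecting terms.* We have
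$$D^{-6}\psi(n,m,s)\le\psi(n,m,k)\le\min\{k,\sqrt m\}+\frac{k^2}n+\min\Big\{k,\frac{k^{3/2}\sqrt m}{n}\Big\}.$$
In case (a), the largest value of $\rho$ found above is therefore at least an $\eta$-dependent multiple of $D^{-6}\psi$. In case (b), we lose at most a further factor $D^7L$. ∎

### B.3 Proof of Theorem 4.2

We may assume that $L$ exceeds any given constant, since otherwise the claims are trivial.

*Step 1: The pilot.* By symmetrization and the maximal inequality for Rademacher sums,
$$\mathbb E\|x^{(1)\top}\varepsilon^{(1)}\|_\infty\le C\sqrt{\log p}\,\|x\|_{\max}\,\mathbb E\|\varepsilon\|\le CL^{3/2}.$$
So $\|x^{(1)\top}\varepsilon^{(1)}\|_\infty\le L^2/2$ with probability at least $1-CL^{-1/2}$. On this event put $v=\check b-b$, and let $S$ be the support of $b$. Optimality of $\check b$ gives
$$\|x^{(1)}v\|^2\le L^2(3\|v_S\|_1-\|v_{S^c}\|_1).$$
Hence $\|v\|_1\le4\sqrt s\|v\|$, and Assumption 1.3 yields $\|v\|\le3L^3\sqrt s$. Since $\hat b$ is a best $s$-sparse approximation to $\check b$, the vector $\delta:=b-\hat b$ satisfies
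$$\|\delta\|\le6L^3\sqrt s. \tag{B.9}$$

If $\psi_0>s$, then $|\widehat Q^{1/2}-\|b_G\||\le6L^3\sqrt\psi$, and the theorem follows. From now on $\psi=\psi_0\le s$, which implies $m\le s^2$.

*Step 2: Typical groups.* Let $A$ be the diagonal matrix with entries $1\{j\in G\}-m/p$, and put $\Omega:=UAU^\top$. By Assumption 1.2, every $2s$-sparse vector $v$ satisfies
$$\|Hv\|\le\|U\|\,\|x^{(2)}v\|+\|v\|\le2L\sqrt{p/n}\,\|v\|. \tag{B.10}$$

Let $G$ be uniformly random. By (F1), we may sample its elements with replacement when bounding the following expectations. Lemma A.3, applied to the sampled rows of $H$, gives
$$\mathbb E\|H^\top AH\|_{(2s)}\le CL^6(\sqrt{ms}+s)/n .$$
The columns of $U$ have squared norm at most $L$, so (F2) gives $\mathbb E\|U_G\|^2\le CL^2(1+m/n)$. A variance calculation gives $\mathbb E\|\Omega\|_F^2\le mL^2$ and $\mathbb E\Omega_{ii}^2\le mL^4/n^2$. By Markov's inequality, all but a fraction $C/L$ of the groups satisfy
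$$\|H^\top AH\|_{(2s)}\le L^7\frac{\sqrt{ms}+s}{n},\qquad \|U_G\|^2\le L^3\Big(1+\frac mn\Big),\qquad \|\Omega\|_F+\sum_i|\Omega_{ii}|\le L^3\sqrt m. \tag{B.11}$$
These conditions involve neither $\beta$ nor the error law. Fix such a group.

*Step 3: The statistic.* Condition on the first block, with (B.9) in force. Put $W:=U^\top\varepsilon^{(2)}$ and $\Delta:=H\delta$, so that $\tilde b=b+W+\Delta$. Then
$$\widehat Q-\|b_G\|^2=(W+\Delta)^\top A(W+\Delta)+2b_G^\top(W+\Delta)_G-\frac mp\big\{\|\delta\|^2+2\delta^\top(W+\Delta)\big\}.$$
By (B.9) and (B.11),
$$|\Delta^\top A\Delta|\le CL^{13}\frac{s^{3/2}\sqrt m+s^2}{n},\qquad
\mathbb E|W^\top AW|\le\bar c\Big(\sum_i|\Omega_{ii}|+\sqrt2\|\Omega\|_F\Big)\le CL^3\sqrt m .$$
The second bound treats the diagonal in $L^1$ and the off-diagonal part in $L^2$, so it needs only variances.

By (B.10), $\|\Delta\|^2\le CL^8ps/n$. Therefore
$$\|\Delta_G\|^2=\Delta^\top A\Delta+\frac mp\|\Delta\|^2\le CL^{13}\frac{ms+s^2}{n}.$$
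It follows that
$$\mathbb E(\Delta^\top AW)^2\le\bar c\Big(\|U_G\|\|\Delta_G\|+\frac mp\|U\|\|\Delta\|\Big)^2\le CL^{16}\Big(1+\frac mn\Big)\frac{ms+s^2}{n}\le CL^{16}\psi^2 .$$
The last inequality uses $ms/n\le m$, $s^2/n\le\psi\le\psi^2$, and $m^2s+ms^2\le2ms^3$.

The supports of $b_G$ and $\delta$ lie in a common set of size at most $2s$. For any $v$ supported there, Assumptions 1.1 and 1.2 give
$$\mathbb E|v^\top(W+\Delta)|\le C\|v\|\big(\sqrt L+L^4s/\sqrt n\big)\le CL^4\|v\|\sqrt\psi .$$
Apply this to $b_G$ and to $\delta$. Since $\psi\le s$ and $s\sqrt m\le n^2\le p$, the last term of the decomposition has absolute mean at most $CL^7ms/p\le CL^7\sqrt m$. Altogether,
$$\mathbb E\big|\widehat Q-\|b_G\|^2\big|\le C\big(L^{13}\psi+L^4\|b_G\|\sqrt\psi\big).$$

If $b_G=0$, Markov's inequality gives $\mathbb P(\widehat Q>L^{14}\psi)\le C/L$. If $\|b_G\|^2\ge2L^{14}\psi$, acceptance requires $|\widehat Q-\|b_G\|^2|\ge\|b_G\|^2/2$, which also has probability at most $C/L$. Adding the failure probability from Step 1 completes the proof. ∎

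### B.4 Proofs of Corollaries 4.1 and 4.2

If $\eta<1-2\alpha$, then (4.1) implies $\rho^*\ge\rho$. Also, $\rho^*$ is nondecreasing in $s$.

For Corollary 4.1, put $s'=\lceil s^\dagger\log^5n\rceil$. For large $n$ we have $s'\le n^{3/4}\le nm^{-1/4}$. Since $m\le n$,
$$\psi(n,m,s')\ge\max\{s'^2/n,\ s'^{3/2}\sqrt m/n\}\ge\sqrt m\log^{7.5}n .$$
Theorem 4.1(a) now gives $\rho^*\ge c_\eta\sqrt m\log^{1.5}n$ for a fraction $1-\eta$ of the groups. As $\eta$ is arbitrary, the claim follows.

For Corollary 4.2, the upper bound is Theorem 4.2. For the lower bound, apply Theorem 4.1(b) to $\mathbf X/\sqrt L$, whose normalized Gram matrix has $s$-sparse eigenvalues at most one. Undoing the rescaling gives $\rho^*\ge c_\eta\psi/(L\log^{13}n)$. This exceeds $L^{-15}\psi$ for large $n$, because $L\ge\log n$. Again $\eta$ is arbitrary. ∎

### B.5 Proof of Proposition 4.1

Assign the rows to the two blocks by independent fair coins. It suffices to verify Assumption 1 with probability approaching one over $\mathbf X$ and the coins. Put
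$$S_h:=2x^{(h)\top}x^{(h)},\qquad U:=2x^{(2)}\Theta .$$
Then $\mathbb ES_h=\Sigma$ and $H=\Theta(S_2-\Sigma)$.

A union bound gives $\mathbb E\|\mathbf X\|_{\max}^2=O((\log n)^{2/\nu})$. For any sequence $r=O(s)$, Lemma A.3 and Assumption 2.3 then give
$$\|S_h-\Sigma\|_{(r)}=O_{\mathbb P}\Big(\sqrt{r(\log n)^{4+2/\nu}/n}\Big)=o_{\mathbb P}(1). \tag{B.12}$$
The matrix $\Theta$ maps $r$-sparse unit vectors to $\kappa r$-sparse vectors of norm at most $\kappa$. Hence
$$\|H\|_{(r)}\le\kappa\|S_2-\Sigma\|_{((\kappa+1)r)},\qquad \|U^\top U\|_{(r)}\le2\kappa^2\|S_2\|_{(\kappa r)},\qquad \|U\|_{\max}\le2\kappa^{3/2}\|x\|_{\max}.$$
Also, $x^\top x=(S_1+S_2)/2$ and $\|H\|_{\max}\le\|H\|_{(2)}$. Taking $r=2$ and $r=2s$ verifies Assumptions 1.1 and 1.2, apart from the bound on $\|U\|$.

For that bound, independence of the rows gives
$$\mathbb E\sum_{i\ne i'}\langle\widetilde X_i,\widetilde X_{i'}\rangle^2\le n^2\operatorname{tr}(\Sigma^2)\le\kappa^2p^2 .$$
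So the off-diagonal part of $\mathbf X\mathbf X^\top$ has norm $O_{\mathbb P}(p)$. Its diagonal entries are at most $p\|\mathbf X\|_{\max}^2$. Therefore
$$\|U\|^2\le4\kappa^2\|x\|^2=O_{\mathbb P}\big((\log n)^{2/\nu}p/n\big).$$

Finally, let $\|v\|_1\le4\sqrt s\|v\|$. Cut $v$ into blocks $v^1,v^2,\dots$ of $s$ coordinates in decreasing order of magnitude. Then $\sum_i\|v^i\|\le\|v\|+\|v\|_1/\sqrt s\le5\|v\|$. Thus
$$v^\top S_1v\ge\big(\kappa^{-1}-25\|S_1-\Sigma\|_{(2s)}\big)\|v\|^2,$$
and (B.12) gives Assumption 1.3. ∎
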